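\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\vb}{\bm{v}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\A}{\bm{A}}
\newcommand{\U}{\bm{U}}
\newcommand{\Id}{\bm{I}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\mus}{\hat{\bm{\mu}}_s}
\newcommand{\eps}{\varepsilon}
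\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\att}{att}
\DeclareMathOperator{\diag}{diag}

\title{Why One Attention Layer Ignores Unlabeled Data:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2025} showed that an optimally trained layer of linear attention,
prompted with partially labeled samples from a Gaussian mixture, predicts with
the mean of the labeled samples and discards the rest. We give a short,
self-contained proof of this theorem. It rests on two observations:
(1) Averaging any one-layer model over sign changes and permutations of the
feature coordinates leaves a multiple of the plug-in score $\x^\top\X^\top\y$,
so training reduces to minimizing a quadratic in one variable;
(2) The arithmetic--geometric mean inequality and Markov's inequality give the
error bound, with one of its three terms removed. We also correct the treatment
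of the random number of labels in the original statement. As a complement, we
give brief proofs of the three multi-layer theorems of the same paper.
\end{abstract}

\section{Introduction}

In-context learning (ICL) lets a trained model solve a new task from the
examples in its prompt \citep{brown2020}. Long prompts have room for more
examples than one can usually afford to label, so it matters whether the model
gains anything from unlabeled ones. \citet{li2025} studied this semi-supervised
ICL (SS-ICL) problem for linear attention and binary Gaussian mixtures. Their
main theorem (Theorem~1 there) identifies the optimal one-layer model as the
supervised plug-in classifier and computes its error. Their later theorems show
that a second layer does benefit from unlabeled data.

The original proof finds the optimal layer by evaluating the loss as an explicit
function of a $d\times d$ matrix. The resulting classifier retains none of the
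constants computed along the way, which suggests the question:
\begin{center}
\emph{\textbf{Q:} Can the optimal layer be identified without evaluating the loss in the weights?}
\end{center}
It can, by counting indices. The output of a layer is a linear combination of
terms with three indices each. Random sign changes of the feature coordinates
cancel every term in which a feature index is unpaired. Since three is odd, each
surviving term contains the label index, and so it vanishes on unlabeled
examples. The paper makes the following contributions:

\begin{itemize}[label=$\diamond$]
\item \textbf{A short proof of the one-layer theorem (\S\ref{sec:one}):}
We characterize all global minimizers over unrestricted weights, derive the exact
error, and prove a stronger form of the error bound. The whole proof is in
Appendices~\ref{app:lemmas} and~\ref{app:main} and cites no other result.

\item \textbf{Random label counts and other losses (\S\ref{sec:one}):}
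The original error statements put $np$ in place of the number of labels. They
hold when that number is fixed and can fail when it is binomial. We prove valid
statements in both cases. The characterization of minimizers also extends to
the logistic loss and to several heads.

\item \textbf{Brief proofs for deeper models (\S\ref{sec:multi}):}
We reprove Theorems~2--4 of \citet{li2025}. For fixed noise level, the term
$\sqrt{d/n}$ in their finite-sample bound improves to $d/n$.
\end{itemize}

\subsection{Related Work}

\paragraph*{Optimal One-layer Attention}
For in-context regression, \citet{ahn2023}, \citet{mahankali2024} and
\citet{li2024} proved that the best layer performs one step of preconditioned
gradient descent. The proof of \citet{li2025} adapts the last of these.
\citet{mahankali2024} already use parity and rotation invariance. They apply them
to moment matrices, after rewriting the loss through the ridge estimator, in order
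to match the gradients of two objectives.

The closest short argument we know is that of
\citet[\S3.1]{rysmakhanov2026}, for a logistic teacher. They note that a unique
minimizer of a rotation-invariant objective must be isotropic. Their model is
first made linear in its parameters by dropping terms, including those cubic in
the features, and uniqueness comes from a ridge penalty. In SS-ICL the cubic
terms are the only ones that contain unlabeled data, so one has to prove that
they may be dropped. This is the longest step in the proof of \citet{li2025}.
Averaging the output of the full model removes these terms and gives isotropy in
the same step, with no penalty and no convexity in the weights.
\citet{lutz2026} impose permutation symmetry on deep softmax models and check
empirically that predictions are preserved.

\paragraph*{Averaging over Symmetries}
It is classical that averaging a predictor over a symmetry group of the data
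cannot increase a convex risk. See \citet{lyle2020} for the argument by Jensen's
inequality and \citet{elesedy2021} for the exact gain under squared loss. We use
both forms and claim neither. What we add is that, for one attention layer, all
the averages lie on a single line, and this line is contained in the model class.

\paragraph*{Semi-supervised Learning}
The view that unlabeled data locate the mixture components, while labels only
name them, goes back to \citet{castelli1995} and \citet{ratsaby1995}. It underlies
our proof of Theorem~\ref{thm:A}. \citet{liu2026} analyze SS-ICL for softmax
transformers with chain-of-thought prompting.

\section{Setting and Preliminaries}\label{sec:setup}

We work in the model of \citet{li2025}. Write $[n]=\{1,\dots,n\}$, let $\vb[j]$ be
the $j$th coordinate of $\vb$, and let $\|\cdot\|$ be the Euclidean or operator
norm. We put $Q(t)=\P(\Nc(0,1)>t)$ and $\sgn(0)=1$.

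\subsection{Partially Labeled Gaussian Mixtures}

Draw independently a task $\bmu$ uniform on the unit sphere of $\R^d$, uniform
signs $y_i^c$, and noise vectors $\bxi_i\sim\Nc(0,\sigma^2\Id)$, for $i\in[n+1]$.
The features are $\x_i=y_i^c\bmu+\bxi_i$, and the query is
$(\x,y)=(\x_{n+1},y^c_{n+1})$. A set $\Ic\subseteq[n]$, independent of all these,
determines the observed labels: $y_i=y_i^c$ for $i\in\Ic$, and $y_i=0$ otherwise.

Let $m=|\Ic|$. We allow any law for $\Ic$ with $\E m>0$. Under \emph{Bernoulli
labeling}, each index lies in $\Ic$ independently with probability $p>0$. Under a
\emph{fixed budget}, $m=np$ is deterministic.

\subsection{Prompts and Linear Attention}

\paragraph*{Prompt}
The matrix $\Z\in\R^{(n+1)\times(d+1)}$ has rows $\z_i=(\x_i,y_i)$ for $i\in[n]$,
followed by $\z=(\x,0)$. The $n$ features form the rows of $\X\in\R^{n\times d}$,
and the observed labels form $\y\in\R^n$.

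\paragraph*{Architecture}
A layer with weights $\W_q,\W_k,\W_v\in\R^{(d+1)\times(d+1)}$ computes
\[
\att(\Z)=\Z\W_q\W_k^\top\Z^\top\bm M\Z\W_v,\qquad \bm M=\diag(\Id_n,0).
\]
An $L$-layer model sets $\Z_1=\Z$ and $\Z_{\ell+1}=\Z_\ell+\att_\ell(\Z_\ell)$.
Its output $f(\Z)$ is the inner product of a vector $\bm h\in\R^{d+1}$ with the
last row of $\att_L(\Z_L)$, and it predicts $\sgn f(\Z)$.

Let $\bm e$ be the last standard basis vector of $\R^{d+1}$. The \emph{layer with
gain $c$} has $\W_q=\W_k=\diag(\Id_d,0)$ and $\W_v=c\,\bm e\bm e^\top$. As an
inner layer, it keeps the features and replaces $\y$ by $\y+c\X\X^\top\y$. As a
last layer with $\bm h=\bm e$, it outputs $cT$, where
\[
T=T(\Z)=\x^\top\X^\top\y .
\]

\paragraph*{Training}
All weights, including $\bm h$, are chosen without constraints to minimize
$\Lc(f)=\E(y-f(\Z))^2$.

\section{Global Minimizers of One-layer Attention under SS-ICL}\label{sec:one}

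\paragraph*{The Plug-in Estimator}
The supervised plug-in estimate of the task is
$\mus=\frac1m\sum_{i\in\Ic}y_i\x_i$, with $\mus=0$ if $m=0$. Thus
$T=m\,\x^\top\mus$.

\begin{theorem}\label{thm:one}
Let $L=1$, and generate prompts as in Section~\ref{sec:setup}.
\begin{enumerate}[label=(\roman*)]
\item For every $\sigma\ge0$, the loss $\Lc$ attains its minimum. Each global
minimizer outputs $c^\star T(\Z)$ on every prompt that the data model can
generate, where $c^\star=\E m/\E T^2>0$. Its prediction is therefore
\[
y^\star(\Z)=\sgn(\x^\top\mus).
\]
\item Let $\sigma>0$. Given the number of labels $m\ge1$, put
$\eps=\sigma/\sqrt m$. Then
\begin{align}
\P(y^\star(\Z)\ne y\mid m)
&=\E_{g,h}\,Q\!\left(\frac{1+\eps g}{\sigma\sqrt{(1+\eps g)^2+\eps^2h}}\right)
\label{eq:exact}\\
&\le Q\!\left(\frac{1-10d\eps^2}{\sigma}\right)+e^{-d},\label{eq:bound}
\end{align}
where $g\sim\Nc(0,1)$ and $h\sim\chi^2_{d-1}$ are independent.
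\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Taking $m=np$ in (ii) gives Theorem~1
of \citet{li2025}, whose bound has the additional term $e^{-1/(8\eps^2)}$.
Part~(i) is read off from one identity: for each one-layer model $f$ there is a
number $c$ such that
\begin{equation}\label{eq:key}
\Lc(f)=1-2c\,\E m+c^2\,\E T^2+\E(f-cT)^2 .
\end{equation}
Since $T$ involves no unlabeled example, the last term shows that:
\begin{center}
\emph{In a single layer, any dependence on unlabeled data only adds variance.}
\end{center}
Table~\ref{tab:compare} lists the steps of the original proof and what replaces
them.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.39\linewidth}p{0.31\linewidth}}
\toprule
Step & \citet{li2025} & This paper\\
\midrule
Remove unlabeled terms & Block expansion of the weights and four cross moments
& An unpaired random sign has mean zero\\[2pt]
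Find the optimum & Fourth moments on the sphere, a matrix gradient equation and
strong convexity & A random permutation and a quadratic in one variable\\[2pt]
Bound the error & Two truncations, a Gaussian tail bound and the
Laurent--Massart inequality & The arithmetic--geometric mean inequality and one
Markov bound\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:one}.}\label{tab:compare}
\end{table}

\paragraph*{The Number of Labels}
\citet{li2025} define their data by Bernoulli labeling and state the error with
$\eps=\sigma/\sqrt{np}$. Their derivation of the error holds $m$ fixed and uses
$\eps=\sigma/\sqrt m$, as we do in (ii). The statement has to be read in this
way. To see why, take Bernoulli labeling with $n=2$, $p=1/2$ and $d=3$. With
probability $1/4$ no label is shown, so the error is at least $1/8$ for every
$\sigma$. As $\sigma\to0$, however, the printed formula tends to $0$ and the
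printed bound tends to $e^{-3}<1/8$. The following unconditional version is
valid.

\begin{corollary}\label{cor:bern}
Under Bernoulli labeling with $\sigma>0$, the error of $y^\star$ is the average of
\eqref{eq:exact} over $m\sim\mathrm{Bin}(n,p)$, with value $1/2$ at $m=0$.
Moreover,
\[
\P(y^\star(\Z)\ne y)\le
Q\!\left(\frac{1-10d\sigma^2/(np)}{\sigma}\right)+e^{-d}+e^{-np/8}.
\]
\end{corollary}

The printed bound differs only in its last term, which is $e^{-np/(8\sigma^2)}$.
It therefore holds under Bernoulli labeling as well whenever $\sigma\ge1$.

\paragraph*{Logistic Loss and Several Heads}
The experiments of \citet{li2025} use the logistic loss, which their theorem does
not cover. The averaging argument applies to it too.

\begin{corollary}\label{cor:log}
Theorem~\ref{thm:one} holds for a sum of any finite number of one-layer heads.
For $\sigma>0$ it also holds for the loss $\E\log(1+e^{-yf(\Z)})$, with another
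constant $c^\star>0$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Multi-layer Attention and Unlabeled Data}\label{sec:multi}

We turn to Theorems~2--4 of \citet{li2025}, keeping their numbering and assuming
$\sigma>0$. Nothing in this section is needed for Theorem~\ref{thm:one}. The
proofs are in Appendix~\ref{app:multi}. The first result finds the best linear
correction of $\mus$ for a known task.

\begin{theorem}\label{thm:A}
Fix $\bmu$ and $m\ge1$. Among the classifiers $\sgn(\x^\top\A\mus)$ with
$\A\in\R^{d\times d}$, the choice $\A=\bmu\bmu^\top$ has the least error. This
error equals
\[
Q(1/\sigma)+Q(\sqrt m/\sigma)-2Q(1/\sigma)Q(\sqrt m/\sigma).
\]
\end{theorem}

Two layers can estimate $\bmu\bmu^\top$ from the features alone. The construction
below is the label propagation of \citet{li2025}.

\begin{theorem}\label{thm:limit}
For each $L\ge2$, some $L$-layer model outputs
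\begin{equation}\label{eq:two}
f(\Z)=\x^\top(\X^\top\X/n-\sigma^2\Id)\X^\top\y .
\end{equation}
Let $n\to\infty$, either with a fixed nonempty $\Ic$ or under Bernoulli labeling
with fixed $p$. Almost surely, its prediction equals
$\sgn(\x^\top\bmu\bmu^\top\mus)$ for all large $n$.
\end{theorem}

\begin{theorem}\label{thm:finite}
There is a universal constant $C$ such that, for $m\ge8d\sigma^2$ and $n\ge d$,
the model \eqref{eq:two} satisfies
\[
\P(\sgn f(\Z)\ne y\mid m)\le
Q\!\left(\frac{1-C(1+\sigma^2)^2\,d/n}{\sigma}\right)+e^{-d}.
\]
\end{theorem}

For $n\ge(1+\sigma^2)^4d$, the right side is at most
$Q((1-C\sqrt{d/n})/\sigma)+e^{-d}$, which is the original bound. Under a fixed
budget, it also bounds the least classification error among $L$-layer models.
That is the sense of ``optimal'' used in the original proof of this theorem.

\section{Discussion and Limitations}

One layer ignores unlabeled data because its only invariant term pairs the query
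with a feature and a label. A second layer can form the invariant
$\x^\top\X^\top\X\X^\top\y$, which contains every example. Our argument needs the
data distribution to be invariant under signed permutations, so it does not treat
general anisotropic priors. Like the original theorem, it concerns global
minimizers of the population loss and does not address training dynamics. For
$L\ge2$ the invariant terms no longer lie on a line, and we do not characterize
the minimizers of the squared loss. We have also not revisited the polynomial
expressivity results or the experiments of \citet{li2025}.

\appendix

\section{Analysis of One Layer}

\subsection{Supporting Lemmas}\label{app:lemmas}

Let $\U$ be a uniformly random signed permutation of $\R^d$. That is,
$(\U\vb)[j]=s_j\vb[\pi(j)]$, where the signs $s_1,\dots,s_d$ and the permutation
$\pi$ of $[d]$ are uniform and independent. Let $\Z^{\U}$ be the prompt obtained
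by applying $\U$ to $\x_1,\dots,\x_n,\x$ and keeping the labels.

\begin{lemma}\label{lem:avg}
For each one-layer model $f$ there is a constant $c$ such that
$\E_{\U}f(\Z^{\U})=c\,T(\Z)$ for every prompt $\Z$.
\end{lemma}

\begin{proof}
We have $f(\Z)=\z^\top\W_q\W_k^\top\big(\sum_{i\le n}\z_i\z_i^\top\big)\W_v\bm h$
with $\z=(\x,0)$. Hence $f$ is a linear combination of the functions
\[
F_{jkl}(\Z)=\x[j]\sum_{i\le n}\z_i[k]\,\z_i[l],\qquad j\in[d],\quad k,l\in[d+1].
\]
Put $s_{d+1}=1$ and $\pi(d+1)=d+1$. Then
$F_{jkl}(\Z^{\U})=s_js_ks_l\,F_{\pi(j)\pi(k)\pi(l)}(\Z)$. The product
$s_js_ks_l$ has mean zero unless $\{k,l\}=\{j,d+1\}$. In that case
$F_{jkl}(\Z^{\U})=\x[\pi(j)]\,(\X^\top\y)[\pi(j)]$, which has mean $T(\Z)/d$
because $\pi(j)$ is uniform on $[d]$.
\end{proof}

The second lemma collects standard facts about linear classifiers. Write
$\rho(\w)=\bmu^\top\w/\|\w\|$, with $\rho(0)=0$.

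\begin{lemma}\label{lem:angle}
Let $\sigma>0$, fix $\bmu$ and $\w$, and put $\delta=\|\w-\bmu\|$. The classifier
$\sgn(\x^\top\w)$ has error $Q(\rho(\w)/\sigma)$. If $\delta<1$, then
$\rho(\w)\ge\sqrt{1-\delta^2}\ge1-\delta^2$. In all cases,
$\rho(\w)\ge1-2\delta^2$.
\end{lemma}

\begin{proof}
For $\w\ne0$ we have $y\x^\top\w/\|\w\|\sim\Nc(\rho(\w),\sigma^2)$, and for $\w=0$
the error is $1/2$. This proves the first claim. If $\delta<1$, then $\w\neq0$ and
\[
2\bmu^\top\w=\|\w\|^2+(1-\delta^2)\ge2\|\w\|\sqrt{1-\delta^2}.
\]
If $\delta\ge1$, then $\rho(\w)\ge-1\ge1-2\delta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:main}

\begin{proof}
(i) Take any one-layer model $f$, with $c$ as in Lemma~\ref{lem:avg}, and draw $\U$
independently of the data. For fixed $(\Z,y)$, the variable $f(\Z^{\U})$ has mean
$cT(\Z)$. Also $T(\Z)=T(\Z^{\U})$, since $\U$ is orthogonal. The bias--variance
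decomposition gives
\[
\E_{\U}\big(y-f(\Z^{\U})\big)^2
=\big(y-cT(\Z)\big)^2+\E_{\U}\big(f(\Z^{\U})-cT(\Z^{\U})\big)^2 .
\]
The laws of the task and the noise are orthogonally invariant, so $(\Z^{\U},y)$
has the law of $(\Z,y)$. Taking expectations yields
$\Lc(f)=\E(y-cT)^2+\E(f-cT)^2$.

Given $\bmu$ and $\Ic$, the vectors $y\x$ and $\X^\top\y$ are independent, with
means $\bmu$ and $m\bmu$. Hence $\E[yT]=\E m>0$. This proves \eqref{eq:key} and
shows that the finite number $\E T^2$ is positive.

The quadratic $1-2c\,\E m+c^2\,\E T^2$ has the unique minimizer $c^\star$. So
$\Lc(f)\ge\Lc(c^\star T)$, and equality forces $f=c^\star T$ almost surely. The
layer with gain $c^\star$ attains equality. Finally, $f-c^\star T$ is continuous.
If it vanishes almost surely, then it vanishes on the support of $\Z$, which
contains every prompt that can be generated.

\medskip
(ii) Condition on $\bmu$ and $\Ic$. Then $\mus=\bmu+\eps\g$, where
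$\g\sim\Nc(0,\Id)$ is independent of the query. By Lemma~\ref{lem:angle}, the
error is $\E\,Q(\rho(\mus)/\sigma)$. The variables $g=\bmu^\top\g\sim\Nc(0,1)$ and
$h=\|\g-g\bmu\|^2\sim\chi^2_{d-1}$ are independent, and
\[
\bmu^\top\mus=1+\eps g,\qquad \|\mus\|^2=(1+\eps g)^2+\eps^2h .
\]
This gives \eqref{eq:exact}. Since $\E e^{\|\g\|^2/3}=3^{d/2}\le e^{0.55d}$,
Markov's inequality gives
\begin{equation}\label{eq:markov}
\P(\|\g\|^2>td)\le e^{-(t/3-0.55)d}.
\end{equation}
Thus $\|\g\|^2\le5d$ except with probability at most $e^{-d}$. When this holds,
Lemma~\ref{lem:angle} gives $\rho(\mus)\ge1-10d\eps^2$. As $Q$ is decreasing and
at most $1$, \eqref{eq:bound} follows.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:bern} and~\ref{cor:log}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
The first claim follows by conditioning on $m$. For the bound, put
$\eta=10d\sigma^2/(np)$.

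Suppose that $\eta<1$. Markov's inequality applied to $2^{-m}$ gives
\[
\P(m<np/2)\le2^{np/2}(1-p/2)^n\le e^{-np/8}.
\]
By this and \eqref{eq:markov}, outside an event of probability at most
$e^{-np/8}+e^{-d}$ we have $m\ge np/2$ and
$\|\mus-\bmu\|^2\le5d\sigma^2/m\le\eta$. Lemma~\ref{lem:angle} then gives
$\rho(\mus)\ge1-\eta$, and the bound follows.

If $\eta\ge1$, the bound is at least $1/2$, so it suffices to show that
\eqref{eq:exact} is at most $1/2$. Given $h$ and $|1+\eps g|$, the argument of $Q$
in \eqref{eq:exact} is $\pm t$ for some $t\ge0$, and the plus sign has probability
at least $1/2$. The claim follows from $Q(t)\le1/2$ and $Q(t)+Q(-t)=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Lemma~\ref{lem:avg} extends to sums of heads by linearity, and the rest of the
proof is unchanged.

Now let $\Lc$ be the logistic loss. Jensen's inequality over $\U$ gives
$\Lc(f)\ge\Lc(cT)$. By strict convexity, equality forces
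$f(\Z^{\U})=cT(\Z^{\U})$ almost surely, that is, $f=cT$ almost surely. The
function $c\mapsto\Lc(cT)$ is strictly convex and has derivative $-\E m/2<0$ at
zero. It tends to infinity as $c\to\infty$, because $\P(yT<0)>0$ when $\sigma>0$.
It therefore has a unique minimizer, which is positive. The prediction is again
$\sgn T$, so (ii) is unchanged.
\end{proof}

\section{Analysis of Several Layers}\label{app:multi}

\subsection{Proof of Theorem~\ref{thm:A}}

\begin{proof}
Negating all features preserves $\x^\top\A\mus$, so each classifier has the same
error on the tasks $\bmu$ and $-\bmu$. We may therefore take the task to be
$\tau\bmu$, where $\tau$ is an independent uniform sign. Then
\[
\x=(y\tau)\bmu+\bxi_{n+1},\qquad \mus=\tau\bmu+\eps\g,
\]
with $\eps=\sigma/\sqrt m$ and $\g\sim\Nc(0,\Id)$. The pairs $(y\tau,\x)$ and
$(\tau,\mus)$ are independent, so
\[
\E[y\mid\x,\mus]=\E[y\tau\mid\x]\;\E[\tau\mid\mus]
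=\tanh(\bmu^\top\x/\sigma^2)\,\tanh(\bmu^\top\mus/\eps^2).
\]
The sign of this expression is the best classifier among all functions of
$(\x,\mus)$, and it equals $\sgn(\x^\top\bmu\bmu^\top\mus)$. Almost surely, it
errs precisely when exactly one of the events $\sgn(\bmu^\top\x)\ne y\tau$ and
$\sgn(\bmu^\top\mus)\ne\tau$ occurs. These events are independent, with
probabilities $Q(1/\sigma)$ and $Q(\sqrt m/\sigma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
Give the first layer gain $-1/(n\sigma^2)$, the last layer gain $-\sigma^2$, and
all other layers gain zero. The output is
$-\sigma^2\x^\top\X^\top\big(\y-\X\X^\top\y/(n\sigma^2)\big)$, which is
\eqref{eq:two}. Given $\bmu$, the strong law of large numbers gives
$\X^\top\X/n-\sigma^2\Id\to\bmu\bmu^\top$. The vector $\mus$ is either constant in
$n$ or converges to $\bmu$. So $f(\Z)/m$ and $\x^\top\bmu\bmu^\top\mus$ have the
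same limit, and this limit is almost surely nonzero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

We use one standard result \citep[Theorem~4.6.1]{vershynin2018}. Let an
$n\times d$ matrix, $n\ge d$, have independent centered rows $\bm a_i$ with
identity covariance, such that $\E e^{\vb^\top\bm a_i}\le e^{\|\vb\|^2/2}$ for all
$\vb$. Then, for every $t\ge0$, with probability at least $1-2e^{-t^2}$ all its
singular values lie within $C_0(\sqrt d+t)$ of $\sqrt n$. Here $C_0$ is universal.

\begin{proof}
Condition on $\bmu$ and $\Ic$. Put $\Sig=\bmu\bmu^\top+\sigma^2\Id$ and
$\Del=\X^\top\X/n-\Sig$. The $\x_i$ are independent and centered, with covariance
$\Sig$, and
\[
\E e^{\vb^\top\x_i}=\cosh(\vb^\top\bmu)\,e^{\sigma^2\|\vb\|^2/2}
\le e^{\vb^\top\Sig\vb/2}.
\]
Apply the cited result to $\X\Sig^{-1/2}$ with $t=\sqrt{3d}$. Since $n\ge d$ and
$\|\Sig\|=1+\sigma^2$, it gives $\|\Del\|\le C_1(1+\sigma^2)\sqrt{d/n}$ for a
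universal $C_1$, except with probability at most $2e^{-3d}\le e^{-d}/2$. By
\eqref{eq:markov} with $t=7$, we also have
$\|\mus-\bmu\|^2\le7d\sigma^2/m\le7/8$, except with probability at most
$e^{-1.78d}\le e^{-d}/2$.

Suppose that both estimates hold. Lemma~\ref{lem:angle} gives
$\rho(\mus)\ge1/\sqrt8$. The output \eqref{eq:two} is then a positive multiple of
$\x^\top\w$, where
\[
\w=\bmu+\frac{\Del\mus}{\bmu^\top\mus},\qquad
\|\w-\bmu\|\le\frac{\|\Del\|}{\rho(\mus)}\le\sqrt8\,\|\Del\| .
\]
Given $\bmu$, the query is independent of the demonstrations. By
Lemma~\ref{lem:angle} again, the conditional error is at most
$Q((1-16\|\Del\|^2)/\sigma)$. Adding the two failure probabilities proves the
theorem with $C=16C_1^2$.
\end{proof}

\end{document}
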